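\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{fact}[theo]{Fact}
\newtheorem{rem}[theo]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\wh}{\widehat}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Distribution Learning Meets Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya, Gayen, George John, Sen and Vinodchandran proved that Bayes nets with a given chordal skeleton and bounded indegree can be learned agnostically, in KL divergence, in polynomial time. Their proof combines regret bounds for two online algorithms, a tail bound for the add-one estimator, and a sampler for weighted acyclic orientations.

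We give a short proof that uses none of these. Beyond elementary probability, it needs only Hoeffding's inequality and the fact that a chordal graph has a simplicial node. One proper learner yields both parts of their theorem, with $\widetilde O(n^2/\eps^2+nk^{d+1}/\eps)$ samples for $n$ variables, alphabet size $k$, indegree $d$ and error $\eps$. The same proof covers skeletons of bounded treewidth, a case they left open.
\end{abstract}

\section{Introduction}

A general distribution on $[k]^n$ cannot be learned from polynomially many samples, so learning in high dimensions depends on structure. A \emph{Bayesian network} (Bayes net) supplies this structure through a directed acyclic graph (DAG) on the $n$ variables. The distribution is a product of $n$ conditional probability tables, one for each node given its parents. When the indegree is at most $d$, each table has at most $k^{d+1}$ entries.

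A learner has to choose both the DAG and the tables. \emph{This paper concerns the case where the skeleton, meaning the undirected graph underlying the DAG, is given, and the data come from an arbitrary distribution.} There may still be exponentially many ways to direct the edges. Bhattacharyya, Gayen, George John, Sen and Vinodchandran~\cite{BGGSV} obtained a polynomial time learner for chordal skeletons. They treat each acyclic orientation as an expert in an online prediction game, and show how to sample experts according to their weights.

We prove their theorem directly, by working with single tables instead of whole networks. There are only polynomially many candidate tables, and each can be tested on fresh data. Once every node also carries an integer rank, the requirement that the chosen tables form a DAG can be checked edge by edge.

\section{Our Results}

For an undirected graph $G$ on $[n]$, let $\cG(G,d)$ be the set of DAGs with skeleton $G$ and indegree at most $d$. Let $\cC(G,d)$ be the class of Bayes nets over $[k]^n$ on these DAGs. We assume throughout that $\cG(G,d)$ is nonempty, since otherwise there is nothing to learn. Full definitions are in Section~\ref{sec:prelim}.

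\paragraph{Learning with a Chordal Skeleton}
We prove the following strengthening of \cite[Theorem~2.1]{BGGSV}.

\begin{theo}\label{thm:main}
Fix $d$. There is an algorithm that takes a chordal graph $G$ on $[n]$, parameters $\eps,\delta\in(0,1)$, and
\[
O\left(\left(\frac{n^2}{\eps^2}\log^2\frac{nk}{\eps}+\frac{nk^{d+1}}{\eps}\right)\log\frac n\delta\right)
\]
i.i.d.\ samples from any distribution $P^*$ on $[k]^n$, and returns $\wh P\in\cC(G,d)$ such that, with probability at least $1-\delta$,
\[
\kl(P^*\|\wh P)\le\min_{Q\in\cC(G,d)}\kl(P^*\|Q)+\eps .
\]
It runs in time $\mathrm{poly}(n,k,1/\eps,\log(1/\delta))$, and $\wh P$ is efficiently samplable.
\end{theo}

The theorem in \cite{BGGSV} has two parts, shown in Table~\ref{tab:results}, each with running time $\mathrm{poly}(n,k,1/\eps,1/\delta)$. Theorem~\ref{thm:main} implies both. Indeed, a single Bayes net is a mixture with one component, and $n^2/\eps^2$ is at most each of $n^4/\eps^4$ and $n^3/(\eps^2\delta^2)$.

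\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & Output & Samples\\
\midrule
\cite[Theorem 2.1(i)]{BGGSV} & samplable mixture & $\widetilde O(n^4/\eps^4+nk^{d+1}/\eps)$\\
\cite[Theorem 2.1(ii)]{BGGSV} & one Bayes net & $\widetilde O(n^3/(\eps^2\delta^2)+nk^{d+1}/\eps)$\\
Theorem~\ref{thm:main} & one Bayes net & $\widetilde O(n^2/\eps^2+nk^{d+1}/\eps)$\\
\bottomrule
\end{tabular}
\caption{Agnostic learning of $\cC(G,d)$ for chordal $G$ and fixed $d$. Here $\widetilde O$ omits factors polylogarithmic in $n$, $k$, $1/\eps$ and $1/\delta$.}
\label{tab:results}
\end{table}

\paragraph{Learning with a Skeleton of Bounded Treewidth}
The proof only needs $G$ to lie inside a chordal graph with small cliques. It therefore answers the first question in \cite[Section~5]{BGGSV}.

\begin{coro}\label{cor:tw}
For each fixed $w$, Theorem~\ref{thm:main} also holds for all graphs $G$ of treewidth at most $w$.
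\end{coro}

\begin{rem}
The paper \cite{BGGSV} contains other results, among them improper learners with nearly linear sample complexity in the realizable setting. Those are separate from the theorem considered here, and we do not reprove them.
\end{rem}

\section{Our Techniques}

\paragraph{Validating Tables}
For every node and every possible parent set, we fit the add-one table on each of $O(\log(n/\delta))$ independent batches. We then return the Bayes net, assembled from these tables, with the highest likelihood on one further batch.

A binomial identity bounds the \emph{expected} error of an add-one table, so each batch gives a good table with probability at least $1/2$. This weak guarantee is enough, because the test that chooses the parent sets also chooses among the batches. No tail bound for the estimator is needed. The logarithm of a single table has only logarithmic range, so Hoeffding's inequality estimates its loss to within $\eps/(3n)$ from $\widetilde O(n^2/\eps^2)$ samples. This step replaces the two regret bounds, the conversion from regret to KL divergence, and the bounded differences argument of \cite{BGGSV}.

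\paragraph{Assembling Tables}
To maximize the likelihood, we label each node with a table and a rank in $[n]$. On each edge, we require the endpoint of lower rank to be a parent of the other endpoint, and not conversely. Ranks then increase along arcs, which excludes cycles. The objective is a product of functions of one label or of two adjacent labels, and we maximize it by removing one simplicial node at a time. This replaces the clique tree, the link sets, the lemmas on gluing acyclic orientations, and the counting and sampling procedures of \cite{BGGSV}.

\section{Related Works}

The closest argument to ours is the outline in \cite[Section~12]{BGGSV}, which already proposes maximizing the likelihood over add-one networks. It keeps that paper's discretization, which rests on the tail bound of \cite{BGPV}, and its clique tree recurrence. It applies Hoeffding's inequality to whole networks, which costs $\widetilde O(n^3/\eps^2)$ samples. The use of add-one tables fitted on separate data as the candidates comes from \cite{BGGSV}.

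Scoring a network node by node goes back to Chow and Liu~\cite{CL}, and H\"offgen~\cite{Hof} gave finite sample bounds for this approach. For trees, \cite[Lemma~1.1 and Theorem~1.4]{BGPV} obtain a bound of the same form as ours, using plug-in entropy estimates and their tail bound. Choo et al.~\cite{CYBC} treat polytrees with a known skeleton in the realizable setting.

\paragraph{The Add-one Estimator}
Lemma~\ref{lem:addone} is the conditional form of a classical calculation~\cite{Cat,MG}. The estimator was used to learn Bayes nets on a known DAG with constant confidence in \cite{BGMV}. Raising the confidence by repetition and validation is standard in PAC learning~\cite{HKLW}. Much sharper tail bounds are now known~\cite{CSS,Mou,Lou}, but our proof needs none of them.

\paragraph{Exact Structure Learning}
Friedman, Nachman and Pe'er~\cite{FNP} optimize over DAGs by enumerating orders on the separators of a cluster tree. Ordyniak and Szeider~\cite[Theorem~1]{OS} find, in polynomial time, an optimal DAG whose skeleton lies inside a given graph of bounded treewidth. They do so by maintaining parent sets and reachability relations along a nice tree decomposition. With a large bonus per arc to force every edge to be used, their algorithm also solves the problem in Lemma~\ref{lem:assemble}. Thus one could obtain results like ours by combining \cite{OS} with entropy estimation bounds and the tail bound of \cite{BGPV}. We have not seen that route written down, and the proof below avoids all three of its components.

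Lemma~\ref{lem:elim} is classical variable elimination~\cite{BB,Dec}. Integer ranks are a familiar way to exclude cycles in integer and constraint programming~\cite{MTZ}, including in Bayes net learning~\cite{vBH}. Our contribution is the combination of these elementary tools into a short and complete proof.

\section{Open Problems}
\begin{itemize}
\item Our running time has a factor $n^{O(d^2)}$, as does the bound on the table size in \cite{BGGSV}. Can the exponent be made linear in $d$?
\item If $G$ is chordal and $P^*\in\cC(G,d)$, can an efficient \emph{proper} learner succeed with $\widetilde O(nk^{d+1}/\eps)$ samples? For tree skeletons this is shown in \cite{CYBC}.
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:agnostic} proves the statistical guarantee, and Section~\ref{sec:chordal} gives the efficient implementation.

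\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $n,k\ge2$, and $d\ge 1$. Throughout, $X\sim P^*$, and $x_A$ is the restriction of $x\in[k]^n$ to the coordinates in $A$.

\subsection{Probability Distributions}

The KL divergence is $\kl(P\|Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)}\in[0,\infty]$, where terms with $P(x)=0$ vanish. The entropy of $P$ is denoted $H(P)$.

\begin{defi}[Tables and Bayes nets]
A \emph{table} $q$ for a node $v$ consists of a parent set $A=\pa(q)\subseteq[n]\setminus\{v\}$ and a distribution $q(\cdot\mid a)$ on $[k]$ for each $a\in[k]^A$. We abbreviate $q(x)=q(x_v\mid x_A)$. A \emph{Bayes net} on a DAG $D$ is a distribution $Q(x)=\prod_vq_v(x)$, where $q_v$ is a table for $v$ whose parent set is $\pa_D(v)$, the set of parents of $v$ in $D$.
\end{defi}

\begin{fact}[Hoeffding's inequality~\cite{Hoe}]\label{fact:hoeffding}
The average of $T$ i.i.d.\ random variables with values in $[0,B]$ differs from its expectation by more than $\gamma$ with probability at most $2\exp(-2T\gamma^2/B^2)$.
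\end{fact}

\subsection{Loss and KL Divergence}

The \emph{loss} of a table is $L(q)=\E[-\log q(X)]$. For a Bayes net $Q=\prod_vq_v$,
\begin{equation}\label{eq:decomp}
\kl(P^*\|Q)=\sum_vL(q_v)-H(P^*).
\end{equation}
The \emph{true table} $p_{v,A}$ is the conditional law of $X_v$ given $X_A$, taken to be uniform when the condition has probability zero. Every table $q$ for $v$ with parent set $A$ satisfies
\begin{equation}\label{eq:excess}
L(q)-L(p_{v,A})=\sum_a\Pr[X_A=a]\;\kl\big(p_{v,A}(\cdot\mid a)\,\|\,q(\cdot\mid a)\big)\ \ge\ 0.
\end{equation}
So on any fixed DAG, the true tables minimize \eqref{eq:decomp}.

\section{Agnostic Learning of Bayesian Networks}\label{sec:agnostic}

In this section, $\cG$ is any nonempty family of DAGs on $[n]$ with indegree at most $d$, and $\cC$ is the class of Bayes nets on these DAGs.

\subsection{Candidate Tables}

\begin{defi}[Add-one table]
Fix a node $v$, a parent set $A$, and a batch of $m$ samples. Let $N_a$ count the samples with $x_A=a$, and let $N_{ab}$ count those that also have $x_v=b$. The \emph{add-one table} is $q(b\mid a)=(N_{ab}+1)/(N_a+k)$. Its entries are at least $1/(m+k)$.
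\end{defi}

\begin{lem}\label{lem:addone}
If $|A|\le d$, the add-one table $q$ of $m$ i.i.d.\ samples from $P^*$ satisfies
\[
\E\,[L(q)-L(p_{v,A})]\le k^{d+1}/m .
\]
\end{lem}

\begin{proof}
For $N\sim\mathrm{Bin}(s,\theta)$ with $s\ge0$,
\begin{equation}\label{eq:binom}
\E\,\frac{\theta}{N+1}=\frac1{s+1}\sum_{j=0}^s\binom{s+1}{j+1}\theta^{j+1}(1-\theta)^{s-j}\le\frac1{s+1}.
\end{equation}
Write $p=p_{v,A}$ and $\pi(a)=\Pr[X_A=a]$, and consider $a,b$ with $\pi(a)p(b\mid a)>0$. Given $N_a$, we have $N_{ab}\sim\mathrm{Bin}(N_a,p(b\mid a))$. So $\log z\le z-1$ and \eqref{eq:binom} give
\[
\E\left[\log\frac{p(b\mid a)}{q(b\mid a)}\;\middle|\;N_a\right]\le\frac{N_a+k}{N_a+1}-1=\frac{k-1}{N_a+1}.
\]
Take expectations, multiply by $\pi(a)p(b\mid a)$, and sum over $a$ and $b$. Since $N_a\sim\mathrm{Bin}(m,\pi(a))$, a second use of \eqref{eq:binom} yields
\[
\E\,[L(q)-L(p)]\le(k-1)\sum_a\E\,\frac{\pi(a)}{N_a+1}\le\frac{(k-1)k^{|A|}}{m+1}\le\frac{k^{d+1}}m.\qedhere
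\]
\end{proof}

\subsection{Sample Complexity}

Set
\[
\gamma=\frac{\eps}{3n},\qquad
m=\left\lceil\frac{2k^{d+1}}{\gamma}\right\rceil,\qquad
r=\left\lceil\log_2\frac{2n}{\delta}\right\rceil,\qquad
T=\left\lceil\frac{\log^2(m+k)}{2\gamma^2}\log\frac{4rn^{d+1}}{\delta}\right\rceil.
\]

\begin{algo}[Learning by validation]\label{alg:learn}\leavevmode
\begin{enumerate}
\item Draw $r$ batches of $m$ samples. For each node $v$, let $\cQ_v$ consist of the add-one tables for $v$, one for each batch and each parent set of size at most $d$.
\item Draw fresh samples $x^{(1)},\dots,x^{(T)}$. Give each table $q$ the weight $\wt(q)=\prod_{t=1}^Tq(x^{(t)})>0$.
\item Call $(q_1,\dots,q_n)\in\cQ_1\times\dots\times\cQ_n$ a \emph{selection} if its parent sets are those of a DAG in $\cG$. Find a selection $(\wh q_1,\dots,\wh q_n)$ that maximizes $\prod_v\wt(q_v)$, and return $\wh P=\prod_v\wh q_v$.
\end{enumerate}
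\end{algo}

A parent set of $v$ can be written as a list of $d$ nodes by padding it with copies of $v$. Hence $|\cQ_v|\le rn^d$.

\begin{lem}\label{lem:select}
Algorithm~\ref{alg:learn} returns $\wh P\in\cC$, and with probability at least $1-\delta$,
\[
\kl(P^*\|\wh P)\le\min_{Q\in\cC}\kl(P^*\|Q)+\eps .
\]
\end{lem}

\begin{proof}
Every selection defines a member of $\cC$. By \eqref{eq:decomp} and \eqref{eq:excess}, the minimum is attained by the true tables $p_v=p_{v,\pa_D(v)}$ of some $D\in\cG$. Fix such a $D$.

\emph{Good tables exist.} Fix $v$. By Lemma~\ref{lem:addone}, the nonnegativity in \eqref{eq:excess}, and Markov's inequality, the table with parent set $\pa_D(v)$ from any one batch has loss above $L(p_v)+\gamma$ with probability at most $1/2$. The batches are independent. So, except with probability $n2^{-r}\le\delta/2$, every $v$ has a table $q_v^\circ\in\cQ_v$ with parent set $\pa_D(v)$ and
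\begin{equation}\label{eq:good}
L(q_v^\circ)\le L(p_v)+\gamma .
\end{equation}
These tables form a selection.

\emph{All losses are estimated well.} Condition on Step 1. For each of the at most $rn^{d+1}$ tables $q$, the quantity $\wh L(q)=-\frac1T\log\wt(q)$ is an average of $T$ i.i.d.\ variables in $[0,\log(m+k)]$ with mean $L(q)$. By Fact~\ref{fact:hoeffding}, the choice of $T$, and a union bound, except with probability $\delta/2$ all these tables satisfy
\begin{equation}\label{eq:valid}
|\wh L(q)-L(q)|\le\gamma .
\end{equation}

Suppose that both events occur. The algorithm minimizes $\sum_v\wh L(q_v)$ over selections, so \eqref{eq:valid} and \eqref{eq:good} give
\[
\sum_vL(\wh q_v)\ \le\ \sum_v\wh L(\wh q_v)+n\gamma\ \le\ \sum_v\wh L(q^\circ_v)+n\gamma\ \le\ \sum_vL(p_v)+3n\gamma .
\]
Since $3n\gamma=\eps$, the claim follows from \eqref{eq:decomp}.
\end{proof}

\section{Learning Chordal-structured Distributions}\label{sec:chordal}

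It remains to carry out Step 3 efficiently when $\cG=\cG(G,d)$.

\subsection{Preliminaries about Chordal Graphs}

A graph is \emph{chordal} if it has no induced cycle of length four or more. Deleting a node preserves this property. A node is \emph{simplicial} if its neighbors form a clique, where the empty set counts as a clique.

\begin{fact}[Dirac~\cite{Dir}]\label{fact:dirac}
Every chordal graph with at least one node has a simplicial node.
\end{fact}

Suppose each node of a graph is to receive a label from its own nonempty finite set. A \emph{factor} is a nonnegative function of the labels on some clique, called its \emph{scope}. It is given by the list of its values.

\begin{lem}[Variable elimination]\label{lem:elim}
Consider a chordal graph with $n$ nodes, cliques of size at most $c$, and at most $R$ possible labels per node. A labeling that maximizes a product of $M$ factors can be found with $\mathrm{poly}(n,M)\cdot R^c$ operations.
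\end{lem}

\begin{proof}
If there are no nodes, there is nothing to do. Otherwise, find a simplicial node $v$ by inspection, and let $S$ be its set of neighbors. Every scope containing $v$ lies in the clique $S\cup\{v\}$. For each labeling of $S$, maximize the product of the factors involving $v$ over the label of $v$, and record a maximizer. The maximum values form a new factor with scope $S$.

Delete $v$, and replace the factors involving it by the new factor. The other factors are nonnegative and do not depend on the label of $v$, so the maximum of the whole product is unchanged. Solve the smaller instance recursively, and give $v$ the recorded label. Each of the $n$ rounds examines at most $R^c$ labelings and at most $M+n$ factors.
\end{proof}

\subsection{Finding the Best Selection}

\begin{lem}\label{lem:assemble}
Fix $c$ and $d$. Suppose we are given a chordal graph $G'$ on $[n]$ that contains $G$ and has cliques of size at most $c$. Then Algorithm~\ref{alg:learn} with $\cG=\cG(G,d)$ can be run in time $\mathrm{poly}(n,k,1/\eps,\log(1/\delta))$.
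\end{lem}

\begin{proof}
Steps 1 and 2 take polynomial time, since there are at most $rn^{d+1}$ tables, each with at most $k^{d+1}$ entries.

For Step 3, let a label of $v$ be a pair $(q_v,\rho_v)$, where $\rho_v\in[n]$ is a \emph{rank} and $q_v\in\cQ_v$ is a table whose parents are all neighbors of $v$ in $G$. Call an edge of $G$ \emph{satisfied} if its endpoints can be named $u,v$ so that
\[
\rho_u<\rho_v,\qquad u\in\pa(q_v),\qquad v\notin\pa(q_u).
\]
If all edges are satisfied, the parent sets place exactly one arc on each edge of $G$ and none elsewhere. Ranks increase along these arcs, so there is no directed cycle, and $(q_1,\dots,q_n)$ is a selection. Conversely, any selection satisfies all edges once the nodes are ranked in a topological order of its DAG.

A selection exists because $\cG(G,d)$ is nonempty, and all weights are positive. So Step 3 is solved by any labeling that maximizes
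\[
\prod_{v\in[n]}\wt(q_v)\ \prod_{e\in E(G)}\mathbf 1[e\text{ is satisfied}] .
\]
This is a product of at most $n^2$ factors on $G'$, and Lemma~\ref{lem:elim} applies with $R=rn^{d+1}$. Every value that the elimination computes is zero or a product of at most $n$ weights. It is therefore a rational number with $O(nT\log(m+k))$ bits, and the arithmetic can be done exactly in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:learn} with $\cG=\cG(G,d)$. Lemma~\ref{lem:select} gives the error guarantee. For fixed $d$, the number of samples is
\[
rm+T=O\left(\frac{nk^{d+1}}{\eps}\log\frac n\delta\right)+O\left(\frac{n^2}{\eps^2}\log^2\frac{nk}{\eps}\,\log\frac n\delta\right).
\]
In a topological order of any DAG in $\cG(G,d)$, the last node of a clique has all the other nodes of that clique as parents. Hence the cliques of $G$ have size at most $d+1$, and Lemma~\ref{lem:assemble} with $G'=G$ and $c=d+1$ gives the running time. Finally, the entries of the returned tables are fractions with denominators at most $m+k$. So $\wh P$ can be sampled efficiently by drawing the variables in topological order.
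\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tw}]
For fixed $w$, a graph $G$ of treewidth at most $w$ can be extended in polynomial time, by adding edges, to a chordal graph $G'$ with cliques of size at most $w+1$~\cite{ACP}. Repeat the preceding proof with this $G'$ and $c=w+1$.
\end{proof}

\section{Discussion}

\paragraph{Conclusion}
Agnostic learning on a chordal skeleton reduces to testing polynomially many tables and maximizing a product of node and edge factors. The statistical half of the proof holds for every family of DAGs with bounded indegree. Chordality is used only to supply an order in which to eliminate the nodes.

\end{document}
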